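# Noise Tolerances Do Not Compose: Lower Bounds for Learning in Hybrid Noise Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study PAC learning from data which contain both *classification noise* and *malicious errors*, the hybrid model of Decatur. We show that this model is computationally harder than its two components. We first give an explicit class, and one polynomial time statistical query algorithm which learns it on every distribution. The algorithm tolerates any classification noise rate below $1/2$, and it separately tolerates malicious errors at essentially the optimal rate $\varepsilon/(1+\varepsilon)$. We next prove that once a small fraction of the labels are flipped at random, every efficient statistical query algorithm fails at a malicious error rate of $\varepsilon^{1+\Omega(1)}$. If learning parity with noise is subexponentially hard, then no polynomial time algorithm of any kind tolerates even a rate of $\varepsilon/2^{(\log n)^{\Omega(1)}}$. Finally, we show that a smaller loss occurs for Gaussian halfspaces when distribution shift is also present.

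## 1 Introduction

A central aim of computational learning theory is to find out which defects in the data an efficient learner can overcome. Defects are usually studied one at a time, but real data may contain several. It therefore matters whether guarantees proved for separate defects can be combined.

Two of the standard defects in the PAC model are *classification noise* [1], in which each label is flipped with probability $\eta<1/2$, and *malicious errors* [14], in which each labelled example is replaced by an adversary with probability $\beta$. Kearns and Li [14] showed that deterministic hypotheses of error $\varepsilon$ in general require $\beta<\varepsilon/(1+\varepsilon)$. Randomized hypotheses gain a constant factor [2].

Decatur [7] introduced the *classification and malicious* (CAM) model, in which both defects occur together. He showed that a statistical query (SQ) algorithm [13] of tolerance $\tau$ can be simulated in this model for all $\eta<1/2$ and $\beta=\Theta(\tau(1/2-\eta))$, and he proposed that statistical queries capture the fault tolerance of a learning problem. However, $\tau$ is typically $\varepsilon/\mathrm{poly}(n)$, and it can be far smaller than the malicious error rate that the algorithm really withstands. Decatur observed that the hybrid model is at least as hard as each component, and that no method was known for adding classification noise tolerance to a learner for malicious errors. This leaves a basic question. If a class is efficiently learnable with the largest possible amount of each type of noise, is it efficiently learnable with comparable amounts of both?

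Information theory allows this, since exhaustive search tolerates every $\beta<(1-2\eta)\varepsilon/(1+\varepsilon)$. The hardness results that we know of do not settle the question, because they concern classes which already fail under one type of noise. For example, halfspaces are hard to learn with adversarial noise alone [6, 19], and parities appear to be hard with classification noise alone [5]. Recent work compares adversarial models with one another. Blanc, Huang, Malkin and Servedio [3] prove that malicious and nasty noise are equivalent for distribution-free learning. Klivans, Stavropoulos, Tikhonov and Vasilyan [15] pass from agnostic SQ learning to learning with contamination on Gaussian and uniform examples.

In this paper we answer the question in the negative. We first construct a class with an SQ algorithm which, on every distribution, is essentially optimal for each type of noise alone. We next prove, without assumptions, that efficient SQ algorithms lose a polynomial factor in their malicious error tolerance when classification noise is added. This holds even if $\eta$ is a small constant or tends to zero. Thus the polynomial loss in Decatur's simulation cannot be avoided, even for an algorithm which starts out optimally robust. We then prove a superpolylogarithmic loss for all polynomial time algorithms, by a reduction from learning parity with noise (LPN). Some assumption is needed here, since exhaustive search is efficient if P = NP.

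The class is designed for this purpose. Finally, we show that a milder loss occurs for halfspaces in Decatur's larger hybrid model, which includes distribution shift.

## 2 Learning Models

A learner for a class $\mathcal F_n$ of Boolean functions on $\{0,1\}^n$ faces an unknown target $f\in\mathcal F_n$ and an arbitrary unknown distribution $D$. With probability $1-\delta$ it must output a polynomial time computable hypothesis $h$, of any form, such that $\mathrm{err}(h)=\Pr_D[h\ne f]\le\varepsilon$. We write $\gamma=1/2-\eta$, and we allow time polynomial in $n$, $1/\varepsilon$, $1/\delta$ and $1/\gamma$. Logarithms are to base 2.

The CAM oracle draws $x$ from $D$ and returns

$$\begin{cases}\langle x,f(x)\rangle & \text{with probability } 1-\eta-\beta,\\ \langle x,1-f(x)\rangle & \text{with probability } \eta,\\ \text{a labelled example chosen by the adversary} & \text{with probability }\beta.\end{cases}$$

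The component models are the cases $\beta=0$ and $\eta=0$. The adversary may use the whole history. We call it *stationary* if it samples from a fixed distribution. The labelled examples $\langle x,l\rangle$ are then independent draws from one distribution $M$, which we call an *environment*. Our lower bounds use only stationary adversaries, and they hold when $\eta$ and $\beta$ are known.

Let $\mathrm{dis}(h)=\Pr_M[h(x)\neq l]$. This equals $\eta+(1-2\eta-\beta)\,\mathrm{err}(h)$ plus a term in $[0,\beta]$, so

$$\mathrm{dis}(h')-\mathrm{dis}(h)\ \ge\ (1-2\eta-\beta)\big(\mathrm{err}(h')-\mathrm{err}(h)\big)-\beta. \tag{1}$$

In particular, minimizing $\mathrm{dis}$ over the class tolerates every $\beta<(1-2\eta)\varepsilon/(1+\varepsilon)$.

An SQ algorithm running in an environment $M$ submits functions $\varphi(x,l)\in[-1,1]$ and receives $\mathbb E_M[\varphi]$ to within a *tolerance* $\tau$. Kearns [13] proved that an efficient SQ algorithm for noise-free environments yields an efficient learner for every classification noise rate $\eta<1/2$. His simulation and Decatur's are themselves SQ algorithms running in the noisy environment.

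An LPN sample with secret $s\in\mathbb F_2^\kappa$ and bias $\theta$ is a pair $(v,\ v\cdot s+e)$, where $v$ is uniform and $e$ is an independent bit with $\mathbb E(-1)^e=\theta$. For $\nu<1$, the assumption $\mathrm{LPN}_\nu$ is the following. For some constant $\theta\in(0,1)$ and all large $\kappa$, no circuit of size $2^{\kappa^\nu}$ distinguishes samples with a uniform secret from uniform strings with advantage $1/2$. For comparison, the algorithm of Blum, Kalai and Wasserman [5] takes time $2^{O(\kappa/\log\kappa)}$.

## 3 Tolerating Each Type of Noise but *Not* Both

We first define the class and give the algorithm. An example will be a collection of linear equations about a hidden key. The algorithm succeeds because true equations are frequent among positive examples, and an adversary who adds examples cannot make them rare. Under classification noise, these frequencies must instead be recovered by subtracting a large background. We next show that a very small perturbation can cancel the difference exactly. Both lower bounds follow from this construction.

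### 3.1 The Concept Class

The parameters are integers $k,u\ge2$ and $w\ge1$, and a power of two $Q$. Put

$$r=2k^2,\qquad q=Q^{k^2},\qquad t=ku,\qquad N=q^u,\qquad L=\frac{Q^k-1}{Q-1}.$$

Thus $L$ is the number of lines through the origin in $\mathbb F_Q^k$, and $L\le Q^k\le\sqrt q$. The parameters are *admissible* for $n$ if $Q\ge(40rw)^4$ and $N\le n$.

Fix a generator $\xi$ of $\mathbb F_q^*$. For $1\le i\le rw$ let $S_i(a)=(\xi^ia)^Q$, applied to vectors coordinatewise, and define

$$v_i(a)=(a,\ S_ia,\ \dots,\ S_i^{k-1}a)\in\mathbb F_q^t\qquad(a\in\mathbb F_q^u).$$

The map $v_i$ is linear over the subfield $\mathbb F_Q$.

An example $x$ is a matrix with $rw$ rows and $k$ columns, whose entries are pairs $(a_{ij},b_{ij})\in\mathbb F_q^u\times\mathbb F_q$. It occupies fewer than $N$ bits, and we read it from the beginning of an $n$-bit string. Given a *key* $s\in\mathbb F_q^t$, the *residual* of $x$ is the matrix $z=z_s(x)\in G=\mathbb F_q^{rw\times k}$ with

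$$z_{ij}=b_{ij}+v_i(a_{ij})\cdot s.$$

Divide the rows into $r$ groups of $w$, called *clauses*, and let $z_c$ be the submatrix belonging to clause $c$. Let $\ell(z_c)$ be the number of lines $\mathbb F_Qy\subseteq\mathbb F_Q^k$ with $z_cy=0$. Define

$$\Phi(z)=\mathbf 1[\ell(z_c)\ge1\text{ for every clause }c],\qquad f_s(x)=\Phi(z_s(x)).$$

The class $\mathcal F_n$ consists of the functions $f_s$ for all admissible parameters and all keys.

For a row $i$ and a line with a fixed representative $y$, the condition $(zy)_i=0$ is the linear equation

$$v_i\Big(\sum_jy_ja_{ij}\Big)\cdot s=\sum_jy_jb_{ij}.$$

We call these the *equations of $x$*. Each example has at most $J=rwL$ equations. Over all examples there are at most $rwq^{u+1}\le n^2$ different equations.

### 3.2 Learning with Either Type of Noise Alone

**Theorem 1** *Fix $\zeta\in(0,1)$. There is a randomized polynomial time SQ algorithm, of tolerance $\tau=\zeta\varepsilon/(16n^2)$, which learns $\mathcal F_n$ in every environment with $\eta=0$ and $\beta\le(1-\zeta)\frac{\varepsilon}{1+\varepsilon}$. The class is PAC learnable in polynomial time at this malicious error rate against arbitrary adversaries. It is also PAC learnable in polynomial time with $\beta=0$ and any $\eta<1/2$.*

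**Proof:** We combine the closure algorithm [12] with the repeated trials of Kearns and Li [14]. For a nonempty affine subspace $U\subseteq\mathbb F_q^t$, let $h_U(x)=1$ if every clause of $x$ has a line whose $w$ equations hold at all points of $U$. This can be checked by linear algebra. If $s\in U$, then $h_U\le f_s$.

A *trial* starts with $U=\mathbb F_q^t$ and repeats the following step $t$ times. For each possible equation $E$, query

$$\pi(E)=\Pr_M[\,l=1,\ h_U(x)=0,\ E\text{ is an equation of }x\,].$$

Add $\tau$ to the answer, which gives a weight in $[\pi(E),\pi(E)+2\tau]$. Choose an equation with probability proportional to its weight, and intersect $U$ with its solution set. The trial stops early if all weights vanish or $U$ becomes empty. It records $h_U$ for every nonempty $U$ that it meets.

Suppose that the trial uses the parameters of the target, that $s\in U$, and that $e=\mathrm{err}(h_U)>\zeta\varepsilon/4$. Call an equation *useful* if it holds at $s$ but not on all of $U$. Every $x$ with $f_s(x)=1$ and $h_U(x)=0$ has a useful equation, so the useful equations have total weight at least $(1-\beta)e$. All equations together have weight at most $J((1-\beta)e+\beta)+2\tau n^2$.

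We have $\beta\le1/2$ and $\beta/(1-\beta)\le(1-\zeta)\varepsilon\le4e/\zeta$. Also $2\tau n^2\le(1-\beta)e$. A useful equation is therefore chosen with probability at least

$$\frac1{J(1+4/\zeta)+1}\ \ge\ \frac{\zeta}{6J}.$$

After $t$ useful choices, $U=\{s\}$ and $h_U=f_s$. Hence the trial records a hypothesis of error at most $\zeta\varepsilon/4$ with probability at least $(\zeta/6J)^t$. Since $(6J)^t\le Q^{(k+1)ku}\le N^2$ and $t\le\log n$, this probability is at least $n^{-2-\log(1/\zeta)}$.

Run $\lceil n^{2+\log(1/\zeta)}\ln(1/\delta)\rceil$ trials for each of the polynomially many admissible parameter choices. Query $\mathrm{dis}(h)$ for each recorded hypothesis, and output the one with the smallest answer. By (1), with probability at least $1-\delta$ its error is at most

$$\frac{\zeta\varepsilon}4+\frac{\beta+2\tau}{1-\beta}\ \le\ (1-\zeta/2)\,\varepsilon .$$

Now consider an arbitrary adversary. Only $2^{O(\log^2n)}$ hypotheses can ever be recorded. With high probability, a sample of polynomial size therefore has two properties. The adversary controls at most a fraction $(1-\zeta/2)\frac\varepsilon{1+\varepsilon}$ of it, and the remaining examples estimate the error of each such hypothesis to within $\zeta\varepsilon/4$. The empirical distribution is then an environment, in which we run the algorithm with $\zeta/2$ in place of $\zeta$. The true error of the output is at most $(1-\zeta/4)\varepsilon+\zeta\varepsilon/4=\varepsilon$.

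The last claim follows from Kearns's simulation. □

### 3.3 A Hard Hybrid Environment

Fix admissible parameters. Expectations over $x$ or $z$ refer to the uniform distribution. Let $\mathrm{Tr}$ be the trace from $\mathbb F_q$ to $\mathbb F_2$. The characters of $G$ are $\chi_\lambda(z)=(-1)^{\mathrm{Tr}\sum\lambda_{ij}z_{ij}}$ for $\lambda\in G$, and we write $\hat g(\lambda)=\mathbb E[g\chi_\lambda]$. For an example $x=(a,b)$,

$$\chi_\lambda(z_s(x))=\chi_\lambda(b)\,(-1)^{\mathrm{Tr}(V_\lambda(a)\cdot s)},\qquad\text{where } V_\lambda(a)=\sum_{i,j}\lambda_{ij}v_i(a_{ij}). \tag{2}$$

Call $\lambda$ *heavy* if the $\mathbb F_2$-linear map $V_\lambda$ is onto $\mathbb F_q^t$. On a random example, a heavy character is thus a uniformly random parity of the whole key. Call a tuple $(\lambda^1,\dots,\lambda^m)$ *free* if $(V_{\lambda^1},\dots,V_{\lambda^m})$ is onto $(\mathbb F_q^t)^m$. Every nonempty subset of a free tuple has a heavy sum.

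For a matrix $\mu$ over $\mathbb F_q$ with $k$ columns, expand each row in a fixed $\mathbb F_Q$-basis of $\mathbb F_q$. Let $R(\mu)\subseteq\mathbb F_Q^k$ be the span of the resulting coefficient vectors. The rows of $\mu$ lie in the $\mathbb F_q$-span of a subspace $W\subseteq\mathbb F_Q^k$ exactly when $R(\mu)\subseteq W$. For a single row, $\dim R$ is the dimension of the $\mathbb F_Q$-span of its entries.

**Lemma 2** *(a) If $\sum_c\dim R(\lambda_c)\ge k$, then $\lambda$ is heavy.*

*(b) Fix nonzero $y_1,\dots,y_r\in\mathbb F_Q^k$. For $1\le e\le m$ and each row $i$ of each clause $c$, let row $i$ of $\lambda^e$ be $\mu^e_iy_c$, where the $\mu^e_i\in\mathbb F_q$ are independent and uniform. Then $(\lambda^1,\dots,\lambda^m)$ fails to be free with probability at most $Q^kq^{mk-rw}$.*

**Proof:** Define the $\mathbb F_Q$-linear map $T_i(\mu)=\xi^i\mu^{1/Q}$ on $\mathbb F_q$. It satisfies $\mathrm{Tr}(\mu\,S_ia)=\mathrm{Tr}(a\,T_i\mu)$. For a polynomial $p=\sum p_dX^d$ over $\mathbb F_q$, write $p(T_i)=\sum p_dT_i^d$. We first show that for $p\neq0$,

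$$\sum_i\dim_{\mathbb F_Q}\ker p(T_i)\le\deg p. \tag{3}$$

This is the distance bound for linearized Reed–Solomon codes [16], and we include the short proof. It is clear for constants. Otherwise we may assume that $p(T_{i_0})\mu_0=0$ for some $i_0$ and some $\mu_0\ne0$. Put $\omega=T_{i_0}(\mu_0)/\mu_0\neq 0$. Since $T_i^d\circ(T_i-\omega)=T_i^{d+1}-\omega^{1/Q^d}T_i^d$, long division gives

$$p(T_i)=\tilde p(T_i)\circ(T_i-\omega)+\omega',$$

where $\tilde p$ and the scalar $\omega'$ do not depend on $i$, and $\deg\tilde p=\deg p-1$. Evaluating at $i_0$ and $\mu_0$ shows that $\omega'=0$. A nonzero solution of $T_i\mu=\omega\mu$ satisfies $\xi^i/\omega=(\mu^{1/Q})^{Q-1}$. This determines $i$ modulo $Q-1$, and hence determines $i$. It also determines $\mu$ up to a factor in $\mathbb F_Q$. So $\sum_i\dim\ker(T_i-\omega)\le1$, and (3) follows by induction.

Now suppose that $(\lambda^1,\dots,\lambda^m)$ is not free. Then there are $s^1,\dots,s^m\in\mathbb F_q^t$, not all zero, with $\sum_e\mathrm{Tr}(V_{\lambda^e}(a)\cdot s^e)=0$ for all $a$. Each $s^e$ consists of $k$ vectors in $\mathbb F_q^u$. Choose a coordinate in which one of these $mk$ vectors is nonzero, and let $s^e_0,\dots,s^e_{k-1}$ be the entries in that coordinate. Let this coordinate of a single $a_{ij}$ vary, keeping the rest of $a$ zero. The trace identity gives

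$$\sum_ep_e(T_i)\lambda^e_{ij}=0\quad\text{for all }i,j, \tag{4}$$

where the polynomials $p_e=\sum_{d<k}(s_d^e)^{1/Q^d}X^d$ are not all zero.

For (a), take $m=1$. If $\lambda$ is not heavy, then all entries of row $i$ lie in $\ker p_1(T_i)$. By (3), $\sum_c\dim R(\lambda_c)\le k-1$.

For (b), equation (4) becomes $\sum_ep_e(T_i)\mu_i^e=0$ for all $i$. Fix the polynomials, choose $e$ with $p_e\ne0$, and condition on all $\mu_i^{e'}$ with $e'\neq e$. The probability of these equations is then at most $\prod_i(|\ker p_e(T_i)|/q)\le Q^kq^{-rw}$. There are at most $q^{mk}$ choices of the polynomials. □

We next approximate $\Phi$ by a function whose nonconstant characters are all heavy. Let

$$F(z)=\prod_c\ell(z_c),\qquad \varepsilon_0=\mathbb EF=(L/q^w)^r\le q^{-wk^2}.$$

Removing low order terms by a correction of small norm is a familiar step in the method of dual polynomials [17]. Sherstov and Storozhenko [18] use related $Q$-binomial constructions for problems on matrix rank.

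**Lemma 3** *There is a function $g=F-\Gamma$ on $G$ such that:*

1. *$\mathbb Eg=\varepsilon_0$, and $\hat g(\lambda)=0$ for every nonzero $\lambda$ which is not heavy;*
2. *$\sum_\lambda|\hat\Gamma(\lambda)|\le Q^{-6}$, and hence $|\Gamma|\le Q^{-6}$ everywhere;*
3. *$\mathbb E|g-\Phi|\le5r\varepsilon_0/Q$, $\ \mathbb E\Phi\ge\frac34\varepsilon_0$, and $\|g\|_2\le1/Q$.*

**Proof:** We begin with one clause. For a subspace $W\subseteq\mathbb F_Q^k$, let $P_W$ be the density of the uniform distribution on $\{z_c:z_cy=0\text{ for all }y\in W\}$. Then $\hat P_W(\mu)=\mathbf 1[R(\mu)\subseteq W]$. Let $P_j$ be the average of $P_W$ over all $W$ of dimension $j$. Thus $P_0=1$ and $P_1=(q^w/L)\,\ell$. If $d=\dim R(\mu)$, then

$$\hat P_j(\mu)=\prod_{e=0}^{d-1}\frac{Q^j-Q^e}{Q^k-Q^e},$$

which is a polynomial of degree $d$ in $Q^j$.

Define $\sigma_0,\dots,\sigma_k>0$ by $\sum_j(-1)^j\sigma_jX^j=\prod_{e=0}^{k-1}(1-Q^{-e}X)$. This polynomial vanishes at $1,Q,\dots,Q^{k-1}$. Therefore $\sum_j(-1)^j\sigma_j\hat P_j(\mu)=0$ whenever $d<k$. Put

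$$\rho=P_1-1+\frac1{\sigma_1}\sum_{j=0}^k(-1)^j\sigma_jP_j=\frac1{\sigma_1}-1+\sum_{j\ge2}(-1)^j\frac{\sigma_j}{\sigma_1}P_j .$$

The first expression shows that $\mathbb E\rho=0$, and that $\hat\rho(\mu)=\hat P_1(\mu)$ when $0<d<k$. Since $\sigma_1\ge\sigma_0=1$, the second gives

$$\mathbb E|\rho|\le\sum_{j=0}^k\sigma_j-2=2\prod_{e=1}^{k-1}(1+Q^{-e})-2\le 3/Q .$$

Now define

$$\Gamma(z)=\varepsilon_0\sum_{S\subseteq[r],\ 0<|S|<k}\ \prod_{c\in S}\rho(z_c).$$

For part 1, note first that $\mathbb E\Gamma=0$. Suppose that $\lambda\ne0$ is not heavy, and let $S=\{c:\lambda_c\ne0\}$. By Lemma 2(a), $|S|<k$ and every $\dim R(\lambda_c)<k$. Since $\mathbb E\rho=0$, only the term $S$ contributes to $\hat\Gamma(\lambda)$. Thus $\hat\Gamma(\lambda)=\varepsilon_0\prod_{c\in S}\hat P_1(\lambda_c)=\hat F(\lambda)$.

For part 2, there are at most $r^k$ sets $S$. Each product has at most $q^{wk(k-1)}$ nonzero coefficients, all of absolute value at most 1. The sum is therefore at most $q^{-wk^2}r^kq^{wk(k-1)}\le(r/q)^k\le Q^{-6}$.

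For part 3, $\ell(z_c)$ counts $L$ pairwise independent events, and its mean is $p=L/q^w\le Q^{-2}$. So $\Pr[\ell\ge1]\ge p-p^2/2$ and $\mathbb E\ell^2\le2p$. The first bound gives $\mathbb E\Phi\ge(1-r/Q)\varepsilon_0$. Since $F\ge\Phi$, it also gives $\mathbb E|F-\Phi|\le r\varepsilon_0/Q$. Moreover

$$\mathbb E|\Gamma|\le\varepsilon_0\big((1+3/Q)^r-1\big)\le4r\varepsilon_0/Q.$$

Finally, $\|g\|_2\le(2p)^{r/2}+Q^{-6}\le1/Q$. □

We now turn $g$ into an environment. Assume that

$$Q^{-1/8}\le\eta<\frac12,\qquad \frac{\varepsilon_0\gamma}{4\sqrt Q}\le\beta\le\frac{\varepsilon_0\gamma}{16}. \tag{5}$$

Let $A=(1-\eta-\beta)/\eta>1$ be the odds that an example not chosen by the adversary is correctly labelled. Put $B=A^2-1$ and $Z=A+1+B\varepsilon_0$. Then

$$B=(1-2\eta-\beta)(1-\beta)/\eta^2\le2\gamma Q^{1/4}.$$

Define distributions $M_s$ and $M_*$ on labelled examples by their densities with respect to uniform $x$:

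$$M_s(x,0)=M_*(x,0)=\frac AZ,\qquad M_s(x,1)=\frac{1+Bg(z_s(x))}Z,\qquad M_*(x,1)=\frac{1+B\varepsilon_0}Z .$$

These are nonnegative because $g\ge-Q^{-6}$. Define the *gain* of a hypothesis $h$ to be $\mathrm{dis}(0)-\mathrm{dis}(h)=\mathbb E[(2l-1)h(x)]$, where $0$ is the constant hypothesis.

**Lemma 4** *Under (5), $M_s$ is a CAM environment with rates $\eta$ and $\beta$, for the target $f_s$ and some distribution $D_s$. Every hypothesis with error at most $\varepsilon_0/4$ on $D_s$ has gain at least $\gamma\varepsilon_0/2$ under $M_s$. No hypothesis has positive gain under $M_*$.*

**Proof:** Write $g$ for $g(z_s(x))$, and put

$$D'(x)=\begin{cases}\min\{1,\ 1+Bg\}&\text{if }f_s(x)=0,\\ \min\{A,\ A+B(g-1)/A\}&\text{if }f_s(x)=1.\end{cases}$$

From $M_s$ remove density $AD'(x)/Z$ at the correct label of $x$, and $D'(x)/Z$ at the wrong label. What remains is nonnegative and lies on a single label. Multiplied by $Z$, it equals $Bg$ or $AB|g|$ when $f_s(x)=0$, and it equals $B(g-1)$ or $B(1-g)/A$ when $f_s(x)=1$. In every case this is at most $AB|g-\Phi|$. The remaining mass is therefore at most

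$$B\cdot\frac{5r\varepsilon_0}Q\le\frac{10r\gamma\varepsilon_0}{Q^{3/4}}\le\frac{\varepsilon_0\gamma}{4\sqrt Q}\le\beta .$$

The removed part is proportional to the distribution of examples drawn from $D_s\propto D'$ and labelled correctly with odds $A:1$. Scale it down to mass $1-\beta$, and let the adversary supply the rest of $M_s$. Correct and flipped examples then have probabilities exactly $1-\eta-\beta$ and $\eta$.

On negative examples $D'\le1$. On positive examples $g\ge1-Q^{-6}$, which gives $D'\ge1$. Hence $\mathrm{err}(0)\ge\mathbb E\Phi\ge\frac34\varepsilon_0$. By (1), a hypothesis of error at most $\varepsilon_0/4$ has gain at least $(2\gamma-\beta)\varepsilon_0/2-\beta\ge\gamma\varepsilon_0/2$.

Finally, $(A+1)\varepsilon_0\le\varepsilon_0/\eta\le1$, so $1+B\varepsilon_0\le A$. Thus $M_*(x,1)\le M_*(x,0)$ for all $x$. □

### 3.4 The Lower Bound for Statistical Queries

**Theorem 5** *For every $C$ there are constants $\alpha,\varepsilon_*>0$ with the following property. Let $n$ be large, let $1/n\le\varepsilon\le\varepsilon_*$, and let $\varepsilon^\alpha\le\eta\le1/2-1/n$. No SQ algorithm which makes at most $n^C$ queries of tolerance at least $n^{-C}$ learns $\mathcal F_n$ to error $\varepsilon$, with probability $1/2$, in all CAM environments with rates $\eta$ and*

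$$\beta=\varepsilon^{1+\alpha}\,(1/2-\eta).$$

**Note:** The class does not depend on $C$, and $\varepsilon$ and $\eta$ may both be constants. At the other end of the range, take $\varepsilon=1/n$. Theorem 1 and Decatur's simulation tolerate $\beta=\Theta(\varepsilon\gamma/n^2)$, while Theorem 5 rules out $\varepsilon\gamma/n^\alpha$. Thus the optimal robustness of the algorithm can improve on the generic simulation only in the exponent of $n$.

**Proof:** We may assume that $C\ge2$ is an integer. Take $k=6C+2$ and $w=1$. Then $\varepsilon_0=\Theta(Q^{-K})$ for $K=r(k^2-k+1)$, with constants depending only on $k$. Let $Q$ be the largest power of two for which $\varepsilon_0\ge4\varepsilon$. Then $\varepsilon_0=\Theta(\varepsilon)$ and $Q=\Theta(\varepsilon^{-1/K})$.

Put $\alpha=1/(9K)$. If $\varepsilon_*$ is small enough, then $Q\ge(40r)^4$ and (5) holds. Let $u=\lfloor\log_qn\rfloor$. Since $1/n\le\varepsilon_0\le q^{-k^2}$, we have $u\ge2$ and $\sqrt n\le N\le n$. The parameters are therefore admissible.

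We use the orthogonality method of Blum et al. [4]. Let $g_s(x)=g(z_s(x))-\varepsilon_0$. For $s\ne s'$, equation (2) and Lemma 3 give

$$\mathbb E[g_sg_{s'}]=\sum_{\lambda\text{ heavy}}\hat g(\lambda)^2\ \mathbb E_a(-1)^{\mathrm{Tr}(V_\lambda(a)\cdot(s+s'))}=0 .$$

For any query $\varphi$,

$$\mathbb E_{M_s}[\varphi]-\mathbb E_{M_*}[\varphi]=\frac BZ\,\mathbb E[\varphi(x,1)g_s(x)].$$

We have $(B/Z)\|g_s\|_2\le1$. By Bessel's inequality, the squares of these differences sum to at most 1 over all keys. With $\tau=n^{-C}$, at most $\tau^{-2}$ keys therefore have a difference of absolute value $\tau$ or more.

Fix the random bits of the algorithm, and answer each query by its expectation under $M_*$. These answers are valid for all but $n^C\tau^{-2}$ keys. Let $h$ be the resulting hypothesis. Its gain is the expectation of one more query, and $\gamma\varepsilon_0/2\ge\tau$. By Lemma 4, $h$ has error at most $\varepsilon$ for at most $\tau^{-2}$ keys.

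There are $q^t=N^k\ge n^{3C+1}$ keys. Consider the oracle which gives these answers whenever they are valid. Against it, the probability of success on a random key is at most $2/n$. □

### 3.5 The Lower Bound for All Efficient Algorithms

An SQ lower bound does not by itself exclude noise tolerant learning. Feldman [11] shows this with lines over a finite field, which resemble our class in having short algebraic keys. We therefore also give a reduction.

**Theorem 6** *Assume $\mathrm{LPN}_\nu$ for some $\nu\in(6/7,1)$, and let $0<\alpha<\frac{7\nu-6}{2\nu}$. For every fixed $\eta\in(0,1/2)$, no polynomial time algorithm learns $\mathcal F_n$ in the CAM model with rates $\eta$ and*

$$\beta=\varepsilon/2^{(\log n)^\alpha}.$$

*The same holds for $\eta=2^{-(\log n)^\alpha}$.*

**Note:** The assumption $\mathrm{LPN}_{0.9}$ gives every $\alpha<1/6$, and the assumption for all $\nu<1$ gives every $\alpha<1/2$. Together with Theorem 1, this rules out any efficient transformation which adds classification noise tolerance while keeping the malicious error tolerance to within a polylogarithmic factor. This is so even when the given learner is an SQ algorithm.

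**Proof:** By the bound on $\alpha$, there is a constant $\varsigma>0$ with

$$\alpha<\frac{\varsigma}{6+2\varsigma}\qquad\text{and}\qquad\frac{6+2\varsigma}{7+2\varsigma}<\nu .$$

Let $k$ be large, and put $\log Q=\lceil k^\varsigma\rceil$. Let $m$ be the least integer for which $K=(1+\theta)^m-1$ is at least $4QL^r$. Then $m=\Theta(k^3\log Q)$. Take

$$w=\lceil m/k\rceil,\qquad u=rw,\qquad n=N,\qquad \varepsilon=\varepsilon_0/4\ge1/n .$$

These parameters are admissible, and $\log n=\Theta(k^{6+2\varsigma})$. Hence $(\log n)^\alpha=o(\log Q)$, and (5) holds. A key has $\kappa=k\log n=\Theta(k^{7+2\varsigma})$ bits, so every polynomial in $n$ is eventually less than $2^{\kappa^\nu}$.

Call a density on $G$ *elementary* if it has the form $\prod_e(1\pm\theta\chi_{\lambda^e})$ for a free tuple of length at most $m$. The empty tuple, which gives the constant 1, is allowed. We use the following lemma.

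**Lemma 7** *For large $k$, the density $(1+Bg)/(1+B\varepsilon_0)$ is a convex combination of elementary densities.*

**Proof:** Choose $y_1,\dots,y_r$ to represent independent uniform lines. Draw $(\lambda^1,\dots,\lambda^m)$ as in Lemma 2(b), and let $H=\prod_e(1+\theta\chi_{\lambda^e})$. Given the lines, the factors are independent. The mean of $\chi_{\lambda^e}(z)$ is then 1 if $z_cy_c=0$ for all $c$, and it is 0 otherwise. Averaging over the lines as well gives

$$\mathbb E_\lambda[H(z)]=1+KL^{-r}F(z).$$

Let $\omega=BL^r/K\le1/4$. Then

$$1+Bg=(1-\omega)+\omega\,\mathbb E_\lambda[\mathbf 1_{\text{free}}H]+Y,\qquad\text{where } Y=\omega\,\mathbb E_\lambda[\mathbf 1_{\text{not free}}H]-B\Gamma. \tag{6}$$

The middle term is a nonnegative combination of elementary densities. Its nonconstant characters are heavy, and so are those of $g$. By (6), the same is true of $Y$.

We have $mk\le rw/2$ and $w\ge2$. By Lemma 2(b), the tuple fails to be free with probability at most $Q^kq^{-r}$. The Fourier coefficients of any $H$ have absolute sum at most $K+1$. Therefore

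$$\sum_\lambda|\hat Y(\lambda)|\le2BL^rQ^kq^{-r}+BQ^{-6}.$$

Since $L^r\le q^{r/2}$ and $B\le Q^{1/4}$, this is less than $\theta/2$ for large $k$. Now

$$1-\omega+Y=\Big(1-\omega+\hat Y(0)-\sum_{\lambda\ne0}\frac{|\hat Y(\lambda)|}\theta\Big)+\sum_{\lambda\text{ heavy}}\frac{|\hat Y(\lambda)|}\theta\big(1+\mathrm{sign}(\hat Y(\lambda))\,\theta\chi_\lambda\big),$$

which is also a nonnegative combination of elementary densities. Each elementary density has mean 1, so dividing (6) by its mean proves the lemma. □

We next generate examples from LPN samples. The trace form is nondegenerate, so we may write a sample as a uniform $v\in\mathbb F_q^t$ together with a noisy copy $o$ of the bit $\mathrm{Tr}(v\cdot s)$.

Given an elementary density, take a fresh sample $(v^e,o^e)$ for each of its factors. Choose $a$ uniformly subject to $V_{\lambda^e}(a)=v^e$ for all $e$. Choose $b$ uniformly subject to $\chi_{\lambda^e}(b)=\pm(-1)^{o^e}$, using the sign of the corresponding factor. Both steps are linear algebra over $\mathbb F_2$. Both systems are solvable because the tuple is free, and in particular linearly independent. Fill the unused bits of the example at random.

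Since the tuple is free, $a$ is uniform. Condition on $a$. By (2), the values $\chi_{\lambda^e}(z_s(x))$ are independent with means $\pm\theta$, and $z_s(x)$ is uniform subject to them. So the residual has the given elementary density. If instead the bits $o^e$ are uniform, then $x$ is uniform.

To produce a labelled example, choose $l=1$ with probability $(1+B\varepsilon_0)/Z$. If $l=0$, use a uniform $x$. If $l=1$, draw an elementary density from the mixture in Lemma 7 and generate $x$ as above. LPN samples then yield independent draws from $M_s$, while uniform strings yield independent draws from $M_*$.

Run the supposed learner on these draws with $\delta=1/10$, enforcing its time bound and that of its hypothesis. Estimate the gain of the hypothesis on $O((\gamma\varepsilon_0)^{-2})$ further draws, and accept if the estimate exceeds $\gamma\varepsilon_0/4$. By Lemma 4, we accept LPN samples with probability at least $0.8$ and uniform strings with probability at most $0.1$.

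All random choices of this procedure, including the labels and the elementary densities, are independent of its input. By averaging, we can fix them without reducing the advantage. The result is a distinguishing circuit of size $\mathrm{poly}(n)<2^{\kappa^\nu}$, which contradicts $\mathrm{LPN}_\nu$. □

## 4 Other Hybrid Noise Models

Decatur [7] also adds *distribution shift* to the CAM model. The oracle then draws from a distribution within total variation distance $\sigma$ of the one on which error is measured. Here the loss can be seen in a standard class.

Consider halfspaces $\mathrm{sign}(v\cdot x)$, where $v$ is a unit vector, with labels $\pm1$ and with error measured on the standard Gaussian in $\mathbb R^n$. Fix $\varepsilon\in(0,1/2)$. When $\eta=0$, a constant value of $\beta+\sigma$ can be tolerated in polynomial time [10]. By (1), exhaustive search tolerates $\beta+\sigma=\Omega(\gamma)$ for all $\eta$. We show that efficient SQ algorithms cannot achieve this linear tradeoff. The proof adapts the hidden direction method, which Diakonikolas, Kane and Stewart [9] used to obtain a similar gap for robust mean estimation.

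**Theorem 8** *(a) There is a constant $c>0$ such that, for all sufficiently small $\gamma$, these halfspaces are learnable in polynomial time when $\beta+\sigma\le c\gamma/\sqrt{\ln(1/\gamma)}$.*

*(b) For every $C$ there is a $K$ such that, for each sufficiently small fixed $\gamma$ and all large $n$, no SQ algorithm with $n^C$ queries of tolerance $n^{-C}$ learns them when $\beta=\sigma=K\gamma/\sqrt{\ln(1/\gamma)}$.*

**Proof:** Examples not chosen by the adversary have label bias $\gamma'=(1-2\eta-\beta)/(1-\beta)$, which lies in $[\gamma,2\gamma]$.

For (a), consider the vector $lx$ in the absence of shift and malicious errors. Its component along $v$ has a half-normal magnitude and an independent sign of mean $\gamma'$. Its other components are independent standard Gaussians. Scaling the first component by $1+O(\gamma^2)$ makes the covariance the identity, and changes the distribution by $O(\gamma^2)$ in total variation.

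The observed vectors are therefore a $\Delta$-corrupted sample, with $\Delta=O(\beta+\sigma+\gamma^2)$, from a sub-Gaussian distribution with identity covariance and mean $\Theta(\gamma)v$. The filter of [8] estimates the mean of any such distribution to within $O(\Delta\sqrt{\ln(1/\Delta)})$ in polynomial time. For small $c$ and $\gamma$, this determines $v$ to within angle $\varepsilon$.

For (b), take $C$ to be a positive integer. Let $k=8C$ and $R=\sqrt{\ln(1/\gamma)}$, and let $\phi$ be the standard Gaussian density. Choose polynomials $p_0,\dots,p_k$ with $\int_{-1}^1p_j(t)t^i\,dt=\mathbf 1[i=j]$ for $i,j\le k$. Let $m_j=\int\mathrm{sign}(t)\,t^j\phi(t)\,dt$, so that $m_0=0$. Put

$$e(t)=\mathbf 1[|t|\le R]\sum_{j=1}^km_jR^{-j-1}p_j(t/R),\qquad b(t)=\gamma'\Big(\mathrm{sign}(t)-\frac{e(t)}{\phi(t)}\Big).$$

Then $\int|e|=O_k(1/R)$, and $b$ is orthogonal under $\phi$ to all polynomials of degree at most $k$. Since $\phi(R)=\sqrt{\gamma/2\pi}$, we have $|b|\le1$ for small $\gamma$. Let $M_v$ be the distribution in which $x$ is Gaussian and $\mathbb E[l\mid x]=b(v\cdot x)$.

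To see that $M_v$ is a legal environment, put

$$d(t)=\min_{l=\pm1}\frac{1+l\,b(t)}{1+l\gamma'\,\mathrm{sign}(t)}.$$

Then $1-2\gamma'|e|/\phi\le d\le1$, so $\beta_0=1-\mathbb Ed=O_k(\gamma/R)$. Take the training distribution to be the Gaussian reweighted by $d(v\cdot x)$, which is a shift of at most $\beta_0$. As in Lemma 4, the adversary needs to supply only a further mass $\beta_0$. Choose $K$ so that $\beta_0\le K\gamma/R$.

A random choice gives $2^{\Omega(\sqrt n)}$ unit vectors whose pairwise inner products are at most $n^{-1/4}$ in absolute value. Let $\tau=n^{-C}$. For two such vectors, the Hermite expansion gives

$$|\mathbb E[b(v\cdot x)b(v'\cdot x)]|\le n^{-(k+1)/4}\le\tau^2/2.$$

Suppose that a function bounded by 1 has absolute correlation at least $\tau$ with $m$ of the functions $b(v\cdot x)$. By Cauchy–Schwarz, $m^2\tau^2\le m+m^2\tau^2/2$, so $m\le2/\tau^2$.

We may thus answer all queries as if the labels were fair coins, and these answers are valid for all but $2n^{3C}$ of the vectors. The halfspaces themselves have pairwise correlations at most $n^{-1/4}$ in absolute value. By the same count, the resulting hypothesis has error at most $\varepsilon$ for only $O(1)$ of them. □
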